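# Nearly Tight Sample Complexities of Three Model-free Methods for the Discounted Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Schmitt and Wen bounded the sample complexities of policy iteration with TD learning, the policy gradient method and the actor-critic algorithm for the discounted Linear Quadratic Regulator (LQR) with Gaussian noise. From these upper bounds they concluded that a critic saves samples. We determine the three complexities, up to logarithmic factors, in the tolerance $\epsilon$ and the horizon $H=1/(1-\gamma)$, for large $H$ and small $\epsilon/H$. The methods start from a stable, suboptimal policy and use constant step sizes, with the TD step below a threshold independent of $H$. The tolerance must be met in expectation over a window of iterations, for all systems near a given one and all initial critics in the unit ball.

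The policy gradient method needs $\min\{H^3/\epsilon,\,H^2/\epsilon^2\}$ transitions. The other two methods need $H^{3/2}/\sqrt\epsilon+H/\epsilon$ if the critic is restarted for each policy, and $H+H/\epsilon$ if it is warm-started and the window is long enough. So the critic helps when $\epsilon$ is well below $H^{1/3}$, respectively $H^{1/2}$, and hurts well above these thresholds.

## 1. Introduction

Model-free reinforcement learning improves a policy from sampled transitions without fitting a model. The policy gradient (PG) method finds a direction of improvement by summing the costs observed along a roll-out. The actor-critic (AC) algorithm replaces most of this sum by a value function obtained from temporal difference (TD) learning. This critic lowers the variance, but training it also takes samples.

The LQR is a natural setting in which to weigh the two effects. Jin, Schmitt and Wen [1] analyzed both methods on the discounted LQR, together with policy iteration (PI) based on TD learning. Their bound for AC has a milder dependence on the discount factor than their bound for PG. Upper bounds alone, however, cannot order two algorithms. We prove lower bounds for all three methods and improve the upper bounds until they nearly meet. The order turns out to depend on the required accuracy.

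### 1.1. Related work

Fazel et al. [2] proved gradient domination and the linear convergence of exact PI for the LQR. Upper bounds for sample-based gradient methods appear in [3, 4, 5], and for least-squares PI in [6]. Rates of order $1/\epsilon$ up to logarithms are known for a gradient method [4] and for an average-cost AC algorithm [7]. Our subject is the joint dependence on $\epsilon$ and $H$.

The closest lower bound is due to Tu and Recht [8]. They study a finite-horizon problem with no control cost and $\operatorname{range}A\subseteq\operatorname{range}B$. For one prescribed step-size sequence, they bound the asymptotic risk of PG from below. The branch $H^3/\epsilon$ of our PG bound is the discounted analogue of their result. Our bound is non-asymptotic and covers almost every system, every constant step size and every roll-out length. They also treat value and advantage baselines, but take these to be known exactly, whereas we count the samples needed to learn the critic. Han and Yang [9] analyze the noise-to-signal ratio of the PG estimator for linear Gaussian policies.

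It is known that the constant part of a discounted value function slows TD methods down. Relative Q-learning [10] and reward centering [11] were designed to remove it. Liu and Olshevsky [12], following Ollivier [13], bound the TD error modulo constants. Their bound has no explicit factor $H$, but it contains the distance to the true parameter, which is of order $H$ here. We use their basic identity, and we show that this dependence carries over to the policy.

### 1.2. Contribution

Table 1 lists the total numbers of transitions established in Theorems 4.3, 5.4 and 6.2. Each entry is a lower bound up to a constant and an upper bound up to a factor $C\log^3(H/\epsilon)$.

| Method | Transitions |
|---|---|
| PG | $\min\{H^3/\epsilon,\ H^2/\epsilon^2\}$ |
| PI or AC, restarted critic with the step-size cap of [1] | $H^3/\epsilon$ |
| PI or AC, restarted critic | $H^{3/2}/\sqrt\epsilon+H/\epsilon$ |
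| PI or AC, warm-started critic | $H+H/\epsilon$ |
| PI or AC, centered critic | $H/\epsilon$ |

*Table 1. Sample complexities in the sense of Section 2.1. Step sizes are constant and the TD step is at most a fixed threshold. The warm-start lower bound requires a sufficiently long window.*

For comparison, at fixed confidence, [1] uses $O(H^9/\epsilon)$ transitions for PG and $O(H^8/\epsilon^2)$ per evaluation for PI. Its AC bound has $O(H/\epsilon)$ iterations, each with $O(H^4/\epsilon)$ exact TD steps. We do not need its boundedness assumptions on the TD iterates and gradient estimates.

Two effects explain the table. A PG roll-out of effective length $\ell$ has bias of order $1/\ell-1/H$ and variance of order $\ell$. Since the optimal cost is of order $H$, PG reaches any fixed *relative* accuracy with a number of samples independent of $H$. An ordinary TD critic must instead learn a constant term of size $H$. Until it has done so, the missing constant distorts the quadratic term on which the policy depends.

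Consequently the advantage of AC asserted in [1] holds at high accuracy for a well-tuned critic and is reversed at moderate accuracy. With a restarted critic and the step-size cap of [1], AC never gains more than a logarithmic factor.

### 1.3. Organization

Section 2 defines the problem and the complexity measure. Section 3 analyzes TD learning. Sections 4, 5 and 6 treat PI, PG and AC, and Section 6 ends with the comparison. Section 7 concludes.

## 2. Preliminary

As in [1], consider
$$x_{i+1}=Ax_i+Bu_i+\omega_i,\qquad x_0=0,\qquad u_i=Kx_i+\eta_i,$$
with independent noises $\omega_i\sim N(0,D_\omega)$ and $\eta_i\sim N(0,\sigma^2I)$. The stage cost is $q_i=x_i^\top Sx_i+u_i^\top Ru_i$. We assume $S,R,D_\omega\succ0$, $\sigma>0$ and $B\ne0$. Norms of vectors and matrices are Euclidean, and linear operators carry the induced norm.

Put $F=A+BK$ and $W=D_\omega+\sigma^2BB^\top$. For stable $K$, that is, $\rho(F)<1$, let
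$$D_{K,i}=\sum_{r<i}F^rW(F^r)^\top,\qquad D_K=D_{K,\infty},\qquad P_K=\sum_{i\ge0}\gamma^i(F^i)^\top(S+K^\top RK)F^i .$$
The discounted cost and the value function are
$$J(K)=H\big(\gamma\operatorname{Tr}[P_KW]+\sigma^2\operatorname{Tr}R\big),\qquad V_K(x)=x^\top P_Kx+J(K).$$
Let $j(K)$ be the stationary mean of the stage cost, which is the value of $J/H$ at $\gamma=1$. At the optimal gain $K^*$ we have $RK^*+\gamma B^\top P_{K^*}F=0$, and the derivative of $K\mapsto P_K$ vanishes. We write
$$\Delta(K)=\frac{J(K)-J(K^*)}H,\qquad \bar\epsilon=\frac\epsilon H,\qquad \Lambda=\log\frac1{\bar\epsilon}.$$

Fix a nominal matrix $A_0$ and a policy $K^{(0)}$ that is stable for $A_0$ but does not minimize its average cost. Fix any $\nu>j(K^{(0)})$ and let
$$\mathcal K=\{K\text{ stable}: j(K)\le\nu\},$$
computed for $A_0$. This set is compact. The true matrix $A$ lies in a sufficiently small closed ball $\mathcal A$ around $A_0$.

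Throughout, $H$ is sufficiently large and $\bar\epsilon$ is sufficiently small. These thresholds and the positive constants $c,C$ depend only on the data just fixed. In statements about one particular $A$ they may also depend on $A$. On a neighborhood of $\mathcal K$, the powers of $F$ decay at a uniform geometric rate. Hence $D_{K,i}$, $P_K$, $J/H$ and $K^*$ are smooth in $(K,A,\gamma)$ up to $\gamma=1$, with derivatives bounded uniformly in $i$.

We apply the cost-difference and gradient-domination lemmas of [2] to the system $(\sqrt\gamma A,\sqrt\gamma B)$ with initial covariance $\gamma W$. On a neighborhood of $\mathcal K$ they give
$$c\|K-K^*\|^2\le\Delta(K)\le C\|K-K^*\|^2,\qquad c\Delta\le\|\nabla\Delta\|^2\le C\Delta. \tag{2.1}$$
In particular, $\sqrt\Delta$ is Lipschitz on $\mathcal K$. We call a map $\Psi$ *contracting* if, for all $K\in\mathcal K$,
$$\Delta(\Psi(K))\le(1-c)\Delta(K),\qquad \operatorname{dist}(\Psi(K),\mathcal K^c)\ge c. \tag{2.2}$$

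The exact PI step and the gradient step $K-a_0\nabla\Delta(K)$, for a small fixed $a_0>0$, are both contracting. The first inequality is the Gauss–Newton lemma of [2] for the former, and follows from (2.1) for the latter. At $(A,\gamma)=(A_0,1)$ it shows that both maps send $\mathcal K$ into its interior. The second inequality then follows by compactness and continuity.

### 2.1. Sample complexity

Let $\tau$ be the first iteration at which $K^{(k)}$ is undefined or outside $\mathcal K$. As in the stopping-time analyses of [1, 3], such a run has failed. Put $\bar K_k=K^{(k)}$ for $k<\tau$ and $\bar K_k=K^*$ afterwards. The error at iteration $k$ is
$$g_k=\mathbb E\,\Delta(\bar K_k)+\mathbb P(\tau\le k).$$
By (2.1), $\mathbb E\|\bar K_k-K^*\|^2\le Cg_k$. By Markov's inequality, $g_k\le\delta\bar\epsilon$ implies $J(K^{(k)})-J(K^*)\le\epsilon$ with probability at least $1-\delta$.

Fix an integer $M\ge2$. A choice of tuning parameters and of $T\ge1$ *attains tolerance $\epsilon$* if
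$$g:=\max_{T\le k\le MT}g_k\le\bar\epsilon$$
for every $A\in\mathcal A$ and, when there is a critic, every initial critic of norm at most $1$. The window excludes runs that merely pass through $K^*$.

The *sample complexity* $\mathsf N$ is the least number of transitions used in the first $T$ iterations by such a choice. We write $\mathsf N\simeq f$ if $cf\le\mathsf N\le C\Lambda^3f$. In this notation alone, the constants may depend on $M$.

### 2.2. Regular systems

For $L\in\{1,2,\dots,\infty\}$, define
$$\beta_L=\nabla_K\operatorname{Tr}[P_{K^*}D_{K,L+1}]\big|_{K=K^*}.$$
We call $A$ *regular* if it is invertible and all $\beta_L$ are nonzero at $\gamma=1$.

**Lemma 2.1.** *Almost every $A\in\mathcal A$ is regular. For regular $A$ we have $\sigma_{\min}(A+BK^*)\ge c$ and $\|\beta_L\|\ge c$ for all $L$. Moreover, at $\gamma=1$ the map $A\mapsto K^*$ is not constant on $\mathcal A$.*

*Proof.* At $K^*$, the optimality equation gives $F=(I+\gamma BR^{-1}B^\top P_{K^*})^{-1}A$. This proves the bound on $\sigma_{\min}$.

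Now let $\gamma=1$. The matrices $A$ for which $(A,B)$ is stabilizable form an open set that is star-shaped about $0$. On this set $K^*$ and $\beta_L$ are real analytic, by the implicit function theorem for the Riccati equation. For $A=sI$ and $s\to0$,
$$F=s(I+BR^{-1}B^\top S)^{-1}+O(s^3),$$
$$K^*=-R^{-1}B^\top SF+O(s^3),\qquad \beta_L=2B^\top SFW+O(s^3).$$
Since $B\ne0$, neither $K^*$ nor any $\beta_L$ is constant. Thus $K^*$ is constant on no ball, and each $\beta_L$ vanishes only on a null set. The uniform bound follows because $\beta_L\to\beta_\infty$, and $\beta_L$ is continuous in $\gamma$ uniformly in $L$. ∎

The next lemma is Le Cam's standard two-point argument. It is our only lower bound that uses more than one system.

**Lemma 2.2.** *A method that samples with policies in $\mathcal K$, along roll-outs or from their stationary laws, has $\mathsf N\ge c/\bar\epsilon$.*

*Proof.* By Lemma 2.1, $K^*$ has a nonzero derivative at some interior point of $\mathcal A$, and this persists uniformly for large $H$. Given a large constant $C_1$, we can therefore choose two systems at distance $C_1\sqrt{\bar\epsilon}$ whose optimal gains differ by at least $cC_1\sqrt{\bar\epsilon}$. If $g_T\le\bar\epsilon$ for both, then $K^{(T)}$ identifies the system with probability at least $3/4$.

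The stationary laws and transition kernels are nondegenerate Gaussians that depend smoothly on $A$. Each transition thus adds at most $CC_1^2\bar\epsilon$ to the Kullback–Leibler divergence. Pinsker's inequality gives the claim. ∎

## 3. Policy evaluation

We use the TD algorithm of [1], applied to the chain $z=x$ for AC and to $z=(x,u)$ for PI. In both cases $z'$ equals $\mathcal Fz$ plus nondegenerate Gaussian noise, where $\mathcal F$ is stable. Let $\mathcal D$ be the stationary covariance of $z$.

The critic has parameter $\theta=(\theta_0,\Theta)$, with $\Theta$ symmetric, and features $\phi(z)=(1,zz^\top)$. Each step draws a fresh stationary transition $(z,q,z')$ and performs
$$\theta\leftarrow\theta-\alpha h,\qquad h=\big(b+z^\top\Theta z-\gamma z'^\top\Theta z'-q\big)\phi(z),\qquad b=\theta_0/H .$$
After $N$ steps, the output $\tilde\theta$ is the average of $\theta^{(0)},\dots,\theta^{(N-1)}$. We put $t=\alpha N$ and always assume $0<\alpha\le\bar\alpha$, where $\bar\alpha$ is a small constant independent of $H$. The stochastic step size in [1] obeys the additional *cap* $\alpha\le N^{-1/2}$.

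We distinguish three kinds of critic.

- A *restarted* critic begins every evaluation from the same initial parameter.
- A *warm-started* critic begins from the last iterate of the previous evaluation.
- A *centered* critic is a restarted critic whose step size for $\theta_0$ is $H\alpha$. This is a form of the value-based reward centering of [11].

Statements concern the first two kinds unless we say otherwise. For the analysis, the critic keeps running after time $\tau$ with the policy $\bar K_k=K^*$.

Let $\theta_K=(Hb_K,\Theta_K)$ be the exact value parameter. The Bellman equation gives $b_K=j(K)-\langle\Theta_K,\mathcal D\rangle/H$, so $b_K$ and $\Theta_K$ are bounded and Lipschitz on $\mathcal K$. The mean update has the form
$$\bar h=(\bar h_0,\bar h_1)=\mathcal T(\theta-\theta_K).$$
Let $\mathcal T_1$ be the block of $\mathcal T$ that maps the matrix part to the matrix part. Define
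$$\mathcal L(X)=X-\gamma\mathcal F^\top X\mathcal F,\qquad Z=\mathcal L^{-1}(\mathcal D^{-1}).$$
Stability gives $\|\mathcal L^{-1}\|\le C$.

**Lemma 3.1.** *Let $K\in\mathcal K$, $X=\Theta-\Theta_K$ and $e=b-b_K$. Then*
$$\bar h_0=e+\langle X,\mathcal D\rangle/H,\qquad \bar h_1=\mathcal T_1X+e\mathcal D, \tag{3.1}$$
$$X=\tfrac12\mathcal L^{-1}(\mathcal D^{-1}\bar h_1\mathcal D^{-1})-\tfrac12\bar h_0Z. \tag{3.2}$$
*Moreover, $\langle X,\mathcal T_1X\rangle\ge c\|X\|^2$, $\|I-\alpha\mathcal T_1\|\le1-c\alpha$ and $\|I-\alpha\mathcal T\|\le1-c\alpha/H$.*

*Proof.* Equation (3.1) follows from stationarity. Given $z$, the mean TD error is $z^\top\mathcal L(X)z$ plus a constant. The Gaussian fourth-moment formula therefore gives $\bar h_1=2\mathcal D\mathcal L(X)\mathcal D+\bar h_0\mathcal D$, which is (3.2).

For $f=\langle\theta,\phi(z)\rangle$ and $f'=\langle\theta,\phi(z')\rangle$, stationarity gives the identity of [12]:
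$$\langle\theta,\mathcal T\theta\rangle=H^{-1}\mathbb Ef^2+\tfrac\gamma2\mathbb E(f-f')^2 .$$
Nondegeneracy gives $\mathbb Ef^2\ge c\|\theta\|^2$ and $\mathbb E(f-f')^2\ge\mathbb E\operatorname{Var}(f'\mid z)\ge c\|\Theta\|^2$. Also,
$$\|\mathcal T\theta\|^2\le C\,\mathbb E(f-\gamma f')^2=C\big(H^{-2}\mathbb Ef^2+\gamma\mathbb E(f-f')^2\big)\le2C\langle\theta,\mathcal T\theta\rangle .$$
The norm bounds follow by expanding $\|\theta-\alpha\mathcal T\theta\|^2$ and $\|X-\alpha\mathcal T_1X\|^2$. ∎

**Lemma 3.2.** *Start TD learning with $\|\theta^{(0)}\|\le1$, and let the policy at each step be any element of $\mathcal K$ determined by the past. Then $\mathbb E\|\Theta^{(s)}\|^2+\mathbb E|b^{(s)}|^2\le C$ for all $s$. The same holds for the centered critic.*

*Proof.* The step size for $b$ is $\lambda\alpha$, where $\lambda=1/H$, or $\lambda=1$ for the centered critic. Given the past, the second moment of $h$ is at most $C(1+\|\Theta\|^2+b^2)$. Let $p_s$ and $v_s$ be the two expectations in the statement. By Lemma 3.1 and Young's inequality,
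$$p_{s+1}\le(1-c\alpha)p_s+C\alpha(1+v_s),$$
$$v_{s+1}\le(1-\lambda\alpha)v_s+C\lambda\alpha\big(1+(\alpha+H^{-2})p_s\big),$$
where we may take $c\le1\le C$. Put $\bar p=C(1+2C)/c$. The rectangle $\{p\le\bar p,\ v\le2C\}$ contains the initial point, and it is invariant once $(\bar\alpha+H^{-2})\bar p\le1$. ∎

In particular, the martingale differences $\xi_s=h_s-\bar h(\theta^{(s)})$ satisfy $\mathbb E\|\xi_s\|^2\le C$.

**Theorem 3.3.** *Consider any evaluation in a run, with policy $K$, and put $y=\|\theta^{(0)}-\theta_K\|/H$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C/N$ such that*
$$\|\tilde\Theta-\Theta_K\|\le C\frac Ht\,y+\zeta,\qquad \frac{\|\theta^{(N)}-\theta_K\|}H\le e^{-ct/H}y+\frac tH\,\zeta .$$
*The centered critic with $\alpha=\bar\alpha$ satisfies $\mathbb E\|\tilde\Theta-\Theta_K\|^2\le C/N$.*

*Proof.* Put $\xi'=N^{-1}\sum_{s<N}(I-\alpha\mathcal T)^{N-1-s}\xi_s$ and $\xi''=N^{-1}\sum_{s<N}\xi_s$. Both have second moment at most $C/N$. Solving the recursion, and summing it as in [14], we obtain
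$$\theta^{(N)}-\theta_K=(I-\alpha\mathcal T)^N(\theta^{(0)}-\theta_K)-t\xi',\qquad \bar h(\tilde\theta)=\frac{\theta^{(0)}-\theta^{(N)}}t-\xi''.$$
By Lemma 3.1, both inequalities hold with $\zeta=C(\|\xi'\|+\|\xi''\|)$.

For the centered critic, summation gives $\bar h(\tilde\theta)=(b^{(0)}-b^{(N)},\Theta^{(0)}-\Theta^{(N)})/t-\xi''$. Now apply Lemma 3.2 and (3.2). ∎

We next show that the term $H/t$ is really present, in a direction that affects the policy. In the rest of this section, all coefficients are evaluated at $K^*$, and $\Theta^*=\Theta_{K^*}$. The relevant part of a critic error is
$$\Xi(X)=\begin{cases}\gamma B^\top XF,& z=x,\\ X_{21}+X_{22}K^*,& z=(x,u).\end{cases}$$

**Theorem 3.4.** *Let $A$ be regular. For each $\alpha$ and $N$ there are an initial critic of norm at most $1$ and a deterministic matrix $X^\circ$ with*
$$\|\Xi(X^\circ)\|\ge c\min\{1,H/t\}$$
*and the following property. If step $s$ uses a policy $K_s\in\mathcal K$ determined by the past, then*
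$$\|\mathbb E\tilde\Theta-\Theta^*-X^\circ\|\le C\Big(\frac1N\sum_{s<N}\mathbb E\|K_s-K^*\|^2\Big)^{1/2}. \tag{3.3}$$
*If $t$ exceeds a constant $t_0$, every initial critic of norm at most $1$, including zero, can be used.*

*Proof.* Let $X_s=\mathbb E\Theta^{(s)}-\Theta^*$ and $e_s=\mathbb Eb^{(s)}-b_{K^*}$. The mean update is affine in $(b,\Theta)$, with coefficients that are Lipschitz in $K$. By (3.1), Lemma 3.2 and the Cauchy–Schwarz inequality,
$$\begin{aligned}X_{s+1}&=(I-\alpha\mathcal T_1)X_s-\alpha e_s\mathcal D+\alpha r_s,\\ e_{s+1}&=(1-\alpha/H)e_s-\alpha H^{-2}\langle X_s,\mathcal D\rangle+(\alpha/H)r'_s,\end{aligned} \tag{3.4}$$
where $\|r_s\|+|r_s'|\le\varrho_s:=C(\mathbb E\|K_s-K^*\|^2)^{1/2}$.

Define $X^\circ$ as the average of $X_0,\dots,X_{N-1}$ when $r=r'=0$. Let $p_s$ and $p_s'$ be the norms of the changes in $X_s$ and $e_s$ caused by $r$ and $r'$. Taking norms in (3.4) and summing over $s<N$ gives
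$$c\sum p_s\le C\sum p'_s+\sum\varrho_s,\qquad \sum p'_s\le\frac CH\sum p_s+\sum\varrho_s .$$
For large $H$ we get $\sum p_s\le C\sum\varrho_s$, which proves (3.3).

It remains to estimate $X^\circ$, so let $r=r'=0$. The solution is then the mean of TD learning for the fixed policy $K^*$, and it is bounded by Lemma 3.2. Put
$$\psi=\frac1N\sum_{s<N}(1-\alpha/H)^s,\qquad\text{so that}\qquad \tfrac12\min\{1,H/t\}\le\psi\le\min\{1,H/t\}.$$
At the averaged parameter,
$$\bar h_1=\frac{X_0-X_N}t=O(1/t),\qquad \bar h_0=\frac{H(e_0-e_N)}t=\psi e_0+O(\psi/H).$$
The last equality comes from solving the second line of (3.4). Since $e_0=-j(K^*)+O(1/H)$, identity (3.2) yields
$$X^\circ=\tfrac12\,j(K^*)\,\psi\,Z+O(1/t). \tag{3.5}$$

Let $\Pi=\sum_{i\ge0}\gamma^i(F^i)^\top D_{K^*}^{-1}F^i$, so that $\Pi\succeq cI$. If $z=x$, then $Z=\Pi$. If $z=(x,u)$, then
$$z^\top Zz=x^\top D_{K^*}^{-1}x+\sigma^{-2}\|u-K^*x\|^2+\gamma(Ax+Bu)^\top\Pi(Ax+Bu).$$
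In both cases $\Xi(Z)=\gamma B^\top\Pi F$, whose norm is at least $c$ by Lemma 2.1. Since $1/t\le2\psi/\min\{t,H\}$, equation (3.5) proves the claim for $t\ge t_0$.

For $t<t_0$, compare the initial critics $(0,U)$ and $(0,-U)$, where $\|U\|=1$. Half the difference of the two solutions solves (3.4) from $X_0=U$ and $e_0=0$. Its $e$-component is $O(H^{-2})$. Its average $X$-component is therefore $\mathcal BU+O(H^{-2})$, where
$$\mathcal B=(t\mathcal T_1)^{-1}\big(I-(I-\alpha\mathcal T_1)^N\big),\qquad \sigma_{\min}(\mathcal B)\ge\frac{1-e^{-ct}}{Ct}\ge c .$$
Since $\|\Xi\|\ge c$, some $U$ has $\|\Xi(\mathcal BU)\|\ge c$. One of the two signs then gives $\|\Xi(X^\circ)\|\ge c$. ∎

## 4. Policy Iteration

Let $\tilde\Theta_k$ be the critic's output in iteration $k$. The PI update is
$$K^{(k+1)}=-(\tilde\Theta_k)_{22}^{-1}(\tilde\Theta_k)_{21}.$$
Its tuning parameters are $\alpha$ and $N$. We state two lemmas in a form that will also cover AC.

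**Lemma 4.1.** *Let $\Psi$ be contracting. Put $\varepsilon_k=\|\tilde\Theta_k-\Theta_{\bar K_k}\|+\zeta_k'$, where $\zeta'_k\ge0$ and $\mathbb E(\zeta_k')^2\le C/m$. Suppose that*
$$\|K^{(k+1)}-\Psi(K^{(k)})\|\le C\varepsilon_k$$
*whenever $k<\tau$ and $\varepsilon_k\le c$. There is a constant $C_0$ such that a restarted critic with $t\ge C_0H$ gives*
$$g_k\le C\Big(e^{-ck}+\frac{H^2}{t^2}+\frac kN+\frac km\Big).$$
*The term $H^2/t^2$ can be omitted for a warm-started critic with $t=C_0H$, and for a centered critic with $\alpha=\bar\alpha$.*

*Proof.* Let $y_i$ and $\zeta_i$ be the quantities of Theorem 3.3 in iteration $i$, and let $\zeta^*=\max_{i<k}(\zeta_i+\zeta_i')$. Then $\mathbb E(\zeta^*)^2\le Ck(1/N+1/m)$. By Markov's inequality, it suffices to work on the event $\zeta^*\le1/C_0$.

For a restarted critic, $y_i\le C$. For a warm-started critic and large $C_0$,
$$y_{i+1}\le\tfrac12y_i+C_0\zeta^*+C\|\bar K_{i+1}-\bar K_i\|, \tag{4.1}$$
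so again $y_i\le C$, with $C$ independent of $C_0$. Hence $\varepsilon_i\le C/C_0$. For large $C_0$, induction with (2.2) shows that $\tau>k$. Since $\sqrt\Delta$ is Lipschitz, $w_i=\sqrt{\Delta(K^{(i)})}$ satisfies
$$w_{i+1}\le(1-c)w_i+C(H/t)y_i+C\zeta^*. \tag{4.2}$$
Iterating, squaring and taking expectations proves the restarted case. The centered case is the same, with $y_i=0$ and $\zeta_i=\|\tilde\Theta_i-\Theta_{\bar K_i}\|$.

In the warm-started case, (2.1), (4.1) and (4.2) give
$$y_{i+1}\le\tfrac34y_i+C'w_i+(C_0+C)\zeta^*,$$
with $C'$ independent of $C_0$. Take $\kappa=c/(2C')$, and then take $C_0$ so large that the coefficient of $y_i$ in (4.2) is at most $\kappa/8$. The quantity $w_i+\kappa y_i$ now contracts by a fixed factor, up to an additive term $C\zeta^*$. ∎

**Lemma 4.2.** *Let $A$ be regular. Suppose that, for every initial critic, a method satisfies*
$$\Big\|\Xi\Big(\frac1{(M-1)T}\sum_{k=T}^{MT-1}\mathbb E\tilde\Theta_k-\Theta^*\Big)\Big\|\le C\sqrt g . \tag{4.3}$$
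*There is a constant $M_0$ such that, for some initial critic:*

1. *if the critic is restarted, then $g\ge c\min\{1,H^2/t^2\}$;*
2. *if it is warm-started, $M\ge M_0$ and $MTt\le H$, then $g\ge c$.*

*Proof.* For a restarted critic, choose the initial value from Theorem 3.4. Every $\mathbb E\tilde\Theta_k-\Theta^*$ in the window is within $C\sqrt g$ of the same matrix $X^\circ$. Thus (4.3) gives $\|\Xi(X^\circ)\|\le C\sqrt g$.

For a warm-started critic, the first $MT$ evaluations form a single TD run of $MTN$ steps. Apply Theorem 3.4 to this run. The right side of (3.3) is at most $C\sqrt{g+1/M}$. By Lemma 3.2, the mean of the whole-run average differs from the window average in (4.3) by at most $C/M$. Hence $c\le C\sqrt{g+1/M}$, with constants independent of $M$. This proves the claim for large $M$. ∎

**Theorem 4.3.** *In the setting of Sections 2 and 3, policy iteration has*
$$\mathsf N\simeq\begin{cases}H^3/\epsilon,&\text{restarted critic with }\alpha\le N^{-1/2},\\ H^{3/2}/\sqrt\epsilon+H/\epsilon,&\text{restarted critic},\\ H+H/\epsilon,&\text{warm-started critic and }M\ge M_0,\\ H/\epsilon,&\text{centered critic}.\end{cases}$$

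*Proof.* Since $(\Theta_K)_{22}\succeq R$, the update is Lipschitz in the critic near $\Theta_K$. Lemma 4.1 therefore applies with the exact PI map and $m=\infty$. Take $T=C\Lambda$ and, in the four cases respectively,

- $N=C(H^2+MT)/\bar\epsilon$ and $\alpha=N^{-1/2}$;
- $N=C(H/\sqrt{\bar\epsilon}+MT/\bar\epsilon)$ and $\alpha=\bar\alpha$;
- $N=C(H+MT/\bar\epsilon)$ and $\alpha=C_0H/N$;
- $N=CMT/\bar\epsilon$ and $\alpha=\bar\alpha$.

Here integers are rounded up. Each choice attains the tolerance, and $NT$ gives the upper bound.

For the lower bounds, fix a regular $A$. We have $\Xi(\Theta^*)=0$, and on $\{k+1<\tau\}$,
$$\Xi(\tilde\Theta_k)=(\tilde\Theta_k)_{22}(K^*-K^{(k+1)}).$$
Apply Cauchy–Schwarz and Lemma 3.2 on this event and on its complement. This gives $\mathbb E\|\Xi(\tilde\Theta_k)\|\le C\sqrt{g_{k+1}}$, so (4.3) holds.

By Lemma 4.2, a restarted critic needs $\alpha N\ge cH/\sqrt{\bar\epsilon}$. Thus $N\ge cH^{3/2}/\sqrt\epsilon$, and under the cap, $N\ge cH^3/\epsilon$. A warm-started critic needs $NT\ge H/(M\bar\alpha)$. Lemma 2.2 supplies the term $H/\epsilon$. ∎

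**Remark 4.4.** Table 1 of [1] counts exact semi-gradient steps. Our proofs cover these with $\xi_s=0$, which removes the term $k/N$ from Lemma 4.1. For a restarted critic, $\alpha N$ of order $H^{3/2}/\sqrt\epsilon$ is then necessary and sufficient. With a step size of order $1/H$, as in [1], this means $H^{5/2}/\sqrt\epsilon$ steps per evaluation in place of $H^5/\epsilon$.

## 5. The Policy Gradient method

For a roll-out length $L\ge1$, the estimator of [1] is
$$\hat G=\sum_{i=0}^L\gamma^iq_i\,\mathcal S_i,\qquad \mathcal S_i=\sigma^{-2}\sum_{r\le i}\eta_rx_r^\top .$$
Put
$$\ell=\sum_{i=0}^L\gamma^i,\qquad \vartheta=\frac{\gamma^{L+1}}\ell=\frac1\ell-\frac1H .$$
The update is $K^{(k+1)}=K^{(k)}-aG_k$, where $G_k$ averages $m$ independent copies of $\hat G/\ell$. Dividing by $\ell$ only rescales the step size, so $m=1$ is the algorithm of [1]. The tuning parameters are $a>0$, $L$ and $m$. One iteration uses $m(L+1)$ transitions.

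**Lemma 5.1.** *For $K\in\mathcal K$, the estimate $G$ has mean*
$$\mu(K)=\nabla\Delta(K)-\vartheta\,\nabla\operatorname{Tr}[P_KD_{K,L+1}].$$
*In particular, $\mu(K^*)=-\vartheta\beta_L$. With $v=\ell/m$,*
$$\mathbb E\|G-\mu\|^2\ge cv,\qquad \mathbb E\|G-\mu\|^4\le Cv^2 .$$

*Proof.* Since $\mathcal S_i$ is the score of the trajectory up to time $i$, we have $\mathbb E\hat G=\nabla J_L$, where $J_L=\sum_{i\le L}\gamma^i\mathbb Eq_i$. The Bellman equation gives
$$J=J_L+\gamma^{L+1}\big(\operatorname{Tr}[P_KD_{K,L+1}]+J\big).$$
Dividing by $\ell=H(1-\gamma^{L+1})$ proves the formula for $\mu$.

By independence, it suffices to prove the moment bounds for $m=1$. Burkholder's inequality gives $\|\mathcal S_i\|_{L^8}\le C\sqrt{i+1}$. Since $\sum_{i\le L}(i+1)\gamma^i\le\ell^2$, we obtain
$$\|\hat G\|_{L^4}\le C\sum_{i\le L}\gamma^i\sqrt{i+1}\le C\ell^{3/2}.$$

For the lower bound, write
$$\hat G=j(K)\sum\gamma^i\mathcal S_i+\sum\gamma^i(q_i-j(K))\mathcal S_i .$$
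In the first sum, the orthogonal increment $\sigma^{-2}\eta_rx_r^\top$ has coefficient at least $\ell-r$. Its second moment is at least $c$ for $r\ge1$. The first sum therefore has $L^2$ norm at least $c\ell^{3/2}$.

We claim that the second sum has $L^2$ norm $O(\ell)$. Let $U_i=x_i^\top Px_i$, where $P$ is $P_K$ at $\gamma=1$. Then $\chi_i=q_i-j(K)+U_{i+1}-U_i$ is a martingale difference with bounded moments. With $\mathcal S_{-1}=0$, summation by parts writes the second sum as
$$\sum\gamma^i\chi_i\mathcal S_{i-1}+\sum\gamma^i\chi_i(\mathcal S_i-\mathcal S_{i-1})+\sum U_i(\gamma^i\mathcal S_i-\gamma^{i-1}\mathcal S_{i-1})-\gamma^LU_{L+1}\mathcal S_L .$$
The first term is $O(\ell)$ by orthogonality. By the triangle inequality, the others are $O(\ell)$, $O(\ell+\ell^{3/2}/H)$ and $O(\gamma^L\sqrt{L+1})$. The claim follows from $(L+1)\gamma^L\le\ell\le H$.

Since $\|\mathbb E\hat G\|\le C\ell$, the variance of $\hat G$ is at least $c\ell^3$ once $\ell$ exceeds a constant. For large $H$, only boundedly many values of $L$ remain. For each of them, $\hat G$ is a nonconstant polynomial in the noise, because its cubic part in $\eta_L$ is $\gamma^L\sigma^{-2}(\eta_L^\top R\eta_L)\eta_Lx_L^\top$. Its variance is therefore at least $c$ by compactness. ∎

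**Lemma 5.2.** *If $m=1$ and $a,\vartheta\le c$, then $g_k\le C(e^{-cak}+\vartheta^2+a\ell+a^2\ell k)$.*

*Proof.* Let $\varphi$ be a smooth cutoff that equals $1$ near $\mathcal K$ and is supported in a slightly larger neighborhood. Put $f=\varphi\Delta+(1-\varphi)\nu$. Then $f\ge0$ is bounded, together with its first two derivatives. Because $\nu>j(K^{(0)})$ for the nominal system, there is a constant $f_0>0$ with $f(K^{(0)})\le f_0$ and $f\ge f_0+c$ outside $\mathcal K$.

On $\mathcal K$, Lemma 5.1 and (2.1) give $\langle\nabla f,\mu\rangle\ge cf-C\vartheta^2$. For $k<\tau$, Taylor's formula yields
$$\mathbb E[f(K^{(k+1)})\mid K^{(k)}]\le(1-ca)f(K^{(k)})+Ca\vartheta^2+Ca^2\ell .$$
Hence $\mathbb E\Delta(\bar K_k)\le C(e^{-cak}+\vartheta^2+a\ell)$.

The function $(f-f_0)_+^2$ has a Lipschitz gradient. For small $\vartheta$, this gradient has a nonnegative inner product with $\mu$ on $\mathcal K$. Along the stopped process, the expectation of the function starts at zero and grows by at most $Ca^2\ell$ per step. Thus $\mathbb P(\tau\le k)\le Ca^2\ell k$. ∎

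**Lemma 5.3.** *Let $A$ be regular. For all $a>0$ and all $L,m,T\ge1$,*
$$\max_{T\le k\le2T}g_k\ge c\min\Big\{1,\ \vartheta^2+\frac\ell{mT}\Big\}.$$

*Proof.* Denote the left side by $g$. We may assume that $g$ is below a small constant. By Lemmas 2.1 and 5.1, $\mu$ is bounded and Lipschitz on $\mathcal K$, and $c\vartheta\le\|\mu(K^*)\|\le C\vartheta$.

*Case $a\ge1$.* By Lemma 5.1 and the Paley–Zygmund inequality, with probability at least some $c_1>0$ we have $T<\tau$ and
$$\|G_T\|^2\ge c\big(v+\|\mu(K^{(T)})\|^2\big).$$
By Markov's inequality, outside an event of probability $c_1/2$, both $K^{(T)}$ and $K^{(T+1)}$ lie within $C\sqrt g$ of $K^*$. In that case $\|G_T\|\le C\sqrt g$. The two events intersect, so $v+\vartheta^2\le Cg$.

*Case $a<1$.* Let $Y_k=K^{(k\wedge\tau)}-K^*$, and let $\Gamma$ be the maximum of $\|G_k-\mu(K^{(k)})\|$ over $k<\min\{2T,\tau\}$. Then $\mathbb E\Gamma^2\le CvT$ and $\mathbb E\Gamma^4\le Cv^2T$. For $T\le k\le2T$, we have $\|Y_k\|\le C+a\Gamma$ on $\{\tau\le k\}$, an event of probability at most $g$. Therefore
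$$\mathbb E\|Y_k\|\le C\sqrt g\,(1+a\sqrt{vT}),\qquad \mathbb E\|Y_k\|^2\le Cg+Ca^2v\sqrt{Tg}. \tag{5.1}$$

Expanding one update gives, for $T\le k<2T$,
$$\mathbb E\|Y_{k+1}\|^2-\mathbb E\|Y_k\|^2\ge ca^2v-Ca(g+\vartheta\sqrt g).$$
Sum over $k$ and use (5.1). Since $g$ is small, the term $Ca^2v\sqrt{Tg}$ can be absorbed, which leaves
$$a^2vT\le Cg+CaT(g+\vartheta\sqrt g). \tag{5.2}$$
The first bound in (5.1) thus becomes $\mathbb E\|Y_k\|\le C\sqrt g\,(1+aT)$.

We have $\|Y_0\|\ge c$ and $\|\mathbb EY_T-Y_0\|\le CaT$. These facts force $aT\ge c$. Moreover,
$$\mathbb EY_T-\mathbb EY_{2T}=aT\big(\mu(K^*)+O(\sqrt g)\big),$$
and the left side has norm at most $CaT\sqrt g$. Hence $\vartheta\le C\sqrt g$. Now (5.2) gives $av\le Cg$, and so $v/T=av/(aT)\le Cg$. ∎

**Theorem 5.4.** *In the setting of Section 2, the policy gradient method has*
$$\mathsf N\simeq\min\{H^3/\epsilon,\ H^2/\epsilon^2\}.$$
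*The upper bound is attained with $m=1$.*

*Proof.* By Lemma 5.3, attaining the tolerance requires $1/\ell\le1/H+C\sqrt{\bar\epsilon}$ and $mT\ge c\ell/\bar\epsilon$. Since $L+1\ge\ell$,
$$m(L+1)T\ge c\,\ell^2/\bar\epsilon\ge c\min\{H^2,1/\bar\epsilon\}/\bar\epsilon .$$

Conversely, $\vartheta^{-1}\ge H(e^{(L+1)/H}-1)$. By Lemma 5.2, the choice
$$L=\Big\lceil H\log\Big(1+\frac C{H\sqrt{\bar\epsilon}}\Big)\Big\rceil,\qquad a=\frac{c\bar\epsilon}{M\ell\Lambda},\qquad T=\Big\lceil\frac{C\Lambda}a\Big\rceil$$
attains the tolerance. Both $\ell$ and $L/\Lambda$ are at most $C\min\{H,\bar\epsilon^{-1/2}\}$, which gives the upper bound on $(L+1)T$. ∎

## 6. The Actor-Critic Algorithm

Each iteration of AC first evaluates the current policy, obtaining $\tilde V(x)=\tilde\theta_0+x^\top\tilde\Theta x$. It then takes the step of Section 5, using fresh roll-outs and the estimator
$$\hat G_{AC}=\sigma^{-2}\sum_{i=0}^L\gamma^i\eta_ix_i^\top\big(q_i+\gamma\tilde V(x_{i+1})-\tilde V(x_i)\big)$$
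of [1]. The tuning parameters are $\alpha,N,a,L,m$. One iteration uses $N+m(L+1)$ transitions.

**Lemma 6.1.** *Given $K\in\mathcal K$ and the critic, the estimate $G$ has mean*
$$2(RK+\gamma B^\top\tilde\Theta F)\,\Sigma_K,\qquad \Sigma_K=\ell^{-1}\sum_{i\le L}\gamma^iD_{K,i},$$
*and variance at most $C(1+\tilde b^2+\|\tilde\Theta\|^2)/m$. Uniformly in $L$, the matrix $\Sigma_K$ is bounded and Lipschitz in $K$, with $\Sigma_K\succeq W/3$ and $\|\Sigma_K-D_K\|\le C/\ell$.*

*Proof.* The mean follows by Gaussian integration by parts in $\eta_i$. The constant term of the critic enters each summand only through $\tilde b=\tilde\theta_0/H$, so the triangle inequality in $L^2$ gives the variance bound. Finally, $D_{K,i}\succeq W$ for $i\ge1$, we have $\ell\ge3/2$, and $D_{K,i}\to D_K$ geometrically. ∎

**Theorem 6.2.** *In each of the four cases of Theorem 4.3, the same formula for $\mathsf N$ holds for the actor-critic algorithm.*

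*Proof.* Put $\Psi(K)=K-2a_0(RK+\gamma B^\top P_KF)\Sigma_K$. For $L=\infty$ this is the gradient step $K-a_0\nabla\Delta(K)$. For finite $L$ it differs from that step by at most $C\sqrt{\Delta(K)}/\ell$. Hence $\Psi$ is contracting when $L$ is a large constant.

Take this $L$ and $a=a_0$. By Lemmas 3.2 and 6.1, Lemma 4.1 applies, with $\zeta'_k$ the distance of $G_k$ from its conditional mean. The choices in the proof of Theorem 4.3, together with $m=\lceil CMT/\bar\epsilon\rceil$, give the upper bounds.

For the lower bounds, it suffices to verify (4.3) for arbitrary tuning parameters. By Lemma 3.2, we may assume that $g$ is small. Let $Y_k=K^{(k\wedge\tau)}-K^*$. Lemmas 3.2 and 6.1 give $\mathbb E[\|G_k\|^2\mathbf 1_{k<\tau}]\le C$, so $\mathbb E\|Y_T-Y_0\|\le CaT$. With probability at least $1/2$, we have $\|Y_T\|\le\|Y_0\|/2$. Therefore $aT\ge c$.

As in (5.1), $\mathbb E\|Y_k\|\le C\sqrt g\,(1+a\sqrt{MT})$ for $T\le k\le MT$. Telescoping the updates now gives
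$$\Big\|\frac1{(M-1)T}\sum_{k=T}^{MT-1}\mathbb E[G_k\mathbf 1_{k<\tau}]\Big\|=\frac{\|\mathbb EY_T-\mathbb EY_{MT}\|}{a(M-1)T}\le C\sqrt g .$$
On the other hand, Lemma 6.1, the optimality equation for $K^*$ and Cauchy–Schwarz give
$$\mathbb E[G_k\mathbf 1_{k<\tau}]=2\,\Xi(\mathbb E\tilde\Theta_k-\Theta^*)\,\Sigma_{K^*}+O(\sqrt{g_k}).$$
Since $\Sigma_{K^*}\succeq W/3$, inequality (4.3) follows, with a constant independent of $M$. Lemmas 2.2 and 4.2 finish the proof as for Theorem 4.3. ∎

We can now compare the methods.

**Corollary 6.3.** *Let $\epsilon=H^p$ with $p<1$ fixed, and let $H\to\infty$.*

1. *With a restarted critic, AC needs polynomially fewer transitions than PG if $p<1/3$, and polynomially more if $p>1/3$.*
2. *With a warm-started critic and $M\ge M_0$, the same holds with threshold $1/2$.*
3. *With a restarted critic and $\alpha\le N^{-1/2}$, AC never gains more than a power of $\log H$. It needs polynomially more transitions if $p>-1$.*

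*These comparisons also hold for each single regular system, with the parameters of both methods tuned to that system.*

*Proof.* The exponent of $H$ for PG is $\min\{3-p,2-2p\}$. For AC it is $\max\{(3-p)/2,1-p\}$, $\max\{1,1-p\}$ and $3-p$ in the three cases. Comparing exponents proves the three statements. The lower bounds needed for these comparisons come from Lemmas 4.2 and 5.3 alone, and both concern a single regular $A$. ∎

## 7. Conclusion

For the complexity measure of Section 2.1, we have determined up to logarithms how far the dependence on $\epsilon$ and $\gamma$ in [1] can be improved. An ordinary TD critic pays for itself only when the relative tolerance $\epsilon/H$ is below about $H^{-2/3}$, or about $H^{-1/2}$ with warm starts. The extra cost comes from learning the constant term of the value function. Centering removes it and reaches the statistical limit $H/\epsilon$ up to logarithms.

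Our lower bounds concern expected error and, apart from Lemma 2.2, constant step sizes. We have not tracked the dependence on the dimension or the stability margin. Extensions to decreasing step sizes and to critics trained on a single trajectory remain to be worked out.
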